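# Tight Space Bounds and Faster Updates for Sliding-Window Diameter in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of maintaining an $\epsilon$-approximation to the diameter of the last $n$ points of a stream. The dimension $d\ge2$ is fixed, coordinates are $b$-bit integers, and $R$ bounds the ratio of the largest to the smallest nonzero distance in every window. For sufficiently small $\epsilon$ and $b\ge\log(R/\epsilon)$, we determine the space complexity up to a constant factor. It is the same for deterministic and randomized algorithms. When also $R\ge1/\epsilon$ and $n\ge\epsilon^{-(d+1)/2}\log^2R$, it is
$$\Theta\big(b+\epsilon^{-(d+1)/2}\log R\,\log n\big)\ \text{bits}.$$
In this range we attain optimal space with constant query time on a word RAM. The amortized update time is $O(\log\log\frac1\epsilon)$ in the plane and polylogarithmic in $\frac1\epsilon$ in every fixed dimension. The best previous algorithm, due to Chan and Sadjad, takes time proportional to $\epsilon^{-(d-1)/2}$ per point.

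## 1 Introduction

A program that monitors a long stream of measurements usually cannot store them, and often only the latest ones matter. The *sliding-window model* [7] captures both constraints. The input is read once, and the answer must always describe the $n$ most recent items.

The diameter, the largest distance between two points, was among the first geometric quantities studied in this model. Let $R$ bound the *spread* of every window, that is, the ratio of its diameter to its smallest nonzero distance. Feigenbaum, Kannan, and Zhang [9] maintained an $\epsilon$-approximation in the plane with $O(\epsilon^{-3/2}\log^3n\,(\log R+\log\log n+\log\frac1\epsilon))$ bits, not counting a few exactly stored points. They also proved a lower bound of $\Omega(\epsilon^{-1}\log R\log n)$ bits for long windows on a line.

Chan and Sadjad [5] improved the upper bound to $O(\epsilon^{-(d+1)/2}\log(R/\epsilon))$ stored points in dimension $d$. Both algorithms project each arriving point onto $\Theta(\epsilon^{-(d-1)/2})$ lines, and both pay this factor in space and in time.

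We show that this factor is necessary in the space bound, but that for long windows it can be removed from the amortized time. Suppose that coordinates are $b$-bit integers, and put
$$K=\epsilon^{-(d+1)/2},\qquad \mu=\min\Big\{n,\ K\log\Big(1+\frac{R^d}{K}\Big)\Big\}.$$
We first give a deterministic algorithm that uses
$$O\Big(b+\mu\log\frac{n}{\epsilon\mu}\Big)\tag{1}$$
bits (Theorem 3.4). In the plane this is always $O(b+\epsilon^{-3/2}\log R\log n)$. For sufficiently small $\epsilon$ and $b\ge\log(R/\epsilon)$, the bound (1) is optimal for all $n,R\ge2$, even among randomized algorithms (Theorem 5.3).

Our main algorithmic result concerns time. If $n\ge K\log R\log\frac1\epsilon$, then $O(b+K\log R\log n)$ bits suffice for amortized update time $O(\log\log\frac1\epsilon)$ in the plane and $(\log\frac1\epsilon)^{O(1)}$ in every fixed dimension (Theorem 4.6). The current answer is available after every arrival. The condition on $n$ excludes little: when $R\ge1/\epsilon$ and the condition fails, our lower bound is already $\Omega(n)$ bits.

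The table compares the planar bounds for small $\epsilon$, $R\ge1/\epsilon$, $b\ge\log(R/\epsilon)$, and $n\ge\epsilon^{-3/2}\log^2R$.

| | Best previous bound | This paper |
|---|---|---|
| Space in bits | $O(\epsilon^{-3/2}\log R\,(b+\log n))$ [5] | $O(b+\epsilon^{-3/2}\log R\log n)$ |
| Update time | $O(\epsilon^{-1/2})$ [5] | $O(\log\log\frac1\epsilon)$ amortized |
| Space lower bound | $\Omega(\epsilon^{-1}\log R\log n)$ [9] | $\Omega(b+\epsilon^{-3/2}\log R\log n)$ |

Section 2 fixes the model and reviews earlier work. Section 3 gives the algorithm attaining (1), and Section 4 gives the fast algorithm. Section 5 proves the lower bound, and Section 6 lists open questions.

## 2 Models and Related Work

The stream consists of points $p_1,p_2,\ldots\in\{0,\ldots,2^b-1\}^d$, with repetitions allowed. The *window* at time $t$ consists of the points $p_s$ with $\max\{1,t-n+1\}\le s\le t$. An algorithm *$\epsilon$-approximates* the diameter $D$ of the window if its answer lies in $[(1-\epsilon)D,(1+\epsilon)D]$. Only this number is required, and not a pair of input points.

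Every window with at least two distinct points has spread at most $R$. Our algorithms need not know $R$. Throughout, $n,R\ge2$ and $0<\epsilon\le\frac14$. Logarithms are binary, and hidden constants may depend on the fixed dimension $d\ge2$.

Space is counted in bits. Time is measured on a RAM with words of $\Theta(b+\log(n/\epsilon))$ bits and unit-cost arithmetic, shifts, and leading-bit computation. Short fields are packed into words.

The algorithm of [9] merges clusters of rounded points over $\log n$ levels, incurring an error at each level. Chan and Sadjad [5] replaced this by a one-dimensional structure holding $O(\epsilon^{-1}\log R)$ input points. They also corrected the passage to higher dimensions, where a projection can have a larger spread than the original points. In the range of the table, their space bound has the same order as ours when $b=\Theta(\log n)$. In that case our contributions are the matching lower bound and the update time.

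Other work concerns different regimes. For general metrics, Cohen-Addad, Schwiegelshohn, and Sohler [6] obtain the factor $3+\epsilon$ with $O(\epsilon^{-1}\log R)$ points. Blank et al. [4] obtain $1+\sqrt3+\epsilon$ in Euclidean spaces of arbitrary dimension. When points never expire, small planar summaries with fast updates are known [2].

We use the standard reduction of diameter to a net of directions [1, 9]. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $D(s,t)$ for the diameter of $p_s,\ldots,p_t$. Floors of vectors are taken coordinatewise. Let $k$ be the least power of two with $k^2\ge30d/\epsilon$, and set
$$Q=k^2,\qquad U=\{u\in\mathbb Z^d:\|u\|=k\}.$$
Then $|U|\,Q=\Theta(K)$. Every $u\in U$ satisfies $|u|\ge k$ and $|\langle u,v\rangle|\le dk\|v\|$ for all $v$.

**Claim 2.1.** *Let $P$ be a finite set of diameter $D$, and let $h(u)=\max_{p\in P}\langle u,p\rangle$. Then*
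$$\Big(1-\frac d{4Q}\Big)D\le\max_{u\in U}\frac{h(u)+h(-u)}{|u|}\le D.$$

**Proof.** The upper bound and the case $D=0$ are immediate. Otherwise, scale the difference of a farthest pair to a vector $v$ with $\|v\|=k$, and round $v$ to a nearest integer vector $u$. Then $u\in U$ and $|u-v|\le\sqrt d/2$. The angle $\alpha$ between $u$ and $v$ is acute, and $\sin\alpha\le\sqrt d/(2k)$. Hence $\cos\alpha\ge1-\sin^2\alpha\ge1-d/(4Q)$. ∎

Finally, let $\psi(x)=x\log\frac n{\epsilon x}$, so that (1) reads $O(b+\psi(\mu))$. On $[1,n]$, the function $\psi(x)$ increases and $\psi(x)/x$ decreases. Changing $x$ by a constant factor within this range therefore changes $\psi(x)$ by at most a constant factor.

## 3 Maintaining the Diameter in Optimal Space

We represent a point by a dyadic cube that contains it, and enlarge the cube as the stream moves away. A *record* is a triple $(s,\lambda,z)$, where the side $\lambda\ge1/Q$ is a power of two and $z=\lfloor p_s/\lambda\rfloor$. Its *height* in direction $u$ is $m_u=\lfloor\langle u,z\rangle/k\rfloor$.

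> **Algorithm Compact-Diameter**
>
> **Update**, on the arrival of $p_t$:
> 1. Delete the record with index $t-n$, if there is one. Add $(t,1/Q,Qp_t)$.
> 2. For each record, while $\|z-\lfloor p_t/\lambda\rfloor\|>Q$, replace $(\lambda,z)$ by $(2\lambda,\lfloor z/2\rfloor)$.
> 3. For every side $\lambda$, direction $u\in U$, and integer $m$, select the newest record of side $\lambda$ with $m_u=m$, if there is one. Delete the records that were not selected.
>
> **Query:** Report the diameter of the points $\lambda z$ over all records.

**Claim 3.1.** *After Step 2 at time $t$, every record satisfies $D(s,t)\le4\sqrt d\,Q\lambda$ and $Q\lambda\le\max\{1,2D(s,t)\}$.*

**Proof.** Sides never decrease. Step 2 at each time $t'\in[s,t]$ therefore guarantees $\|p_s-p_{t'}\|\le(Q+1)\lambda$, which gives the first inequality. If the side was never doubled, then $Q\lambda=1$. Otherwise, the point $p_{t'}$ that caused the last doubling satisfies $\|p_s-p_{t'}\|>Q\lambda/2$. ∎

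A deleted record is represented by newer ones, which may be deleted in turn. To see that errors do not build up along such a chain, associate with each record the numbers
$$\phi_u=k\lambda(m_u+d+2).$$

**Invariant 3.2.** *For every $p_s$ in the window and every $u\in U$, some record of index at least $s$ has $\phi_u\ge\langle u,p_s\rangle$.*

**Proof.** When $p_s$ arrives, its own record qualifies. In a doubling, $z=2z'+e$ with $e\in\{0,1\}^d$, so the old and new heights satisfy $m_u\le2m'_u+2+d$. Thus
$$\phi_u\le2k\lambda(m'_u+d+2)=\phi'_u.$$
If Step 3 deletes a record, it keeps a newer one with the same $\phi_u$. Finally, a record of index at least $s$ does not expire before $p_s$. ∎

**Lemma 3.3.** *After each update there are $O(\mu)$ records.*

**Proof.** There are at most $n$ records. Records of equal side have different $z$ after Step 3, so they come from different locations. In particular, only one record has $D(s,t)=0$.

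Suppose that there are other records, and let $\delta$ be the smallest nonzero distance in the window. By Claim 3.1, these records satisfy
$$\frac1{4\sqrt d}\le\frac{Q\lambda}\delta\le2R.$$
Fix $\lambda$. By Step 2, each $m_u$ takes $O(Q)$ values, so Step 3 selects $O(K)$ records of this side. Their input points are $\delta$-separated and lie within $O(Q\lambda)$ of $p_t$. By a volume argument, they also number $O((Q\lambda/\delta)^d)$. The total is
$$O\Big(\sum_{0\le i\le\log R+O(1)}\min\{K,2^{id}\}\Big)=O\Big(K\log\Big(1+\frac{R^d}K\Big)\Big).\qquad∎$$

**Theorem 3.4.** *For every fixed $d\ge2$, a deterministic algorithm $\epsilon$-approximates the diameter in a sliding window of size $n$, for $b$-bit coordinates and spread at most $R$, using $O(b+\mu\log\frac n{\epsilon\mu})$ bits. This is always $O(b+K\log R\log n)$.*

**Proof.** Let $D$ be the true diameter and $A$ the answer. If $D=0$, there is one record and $A=0$. Otherwise $D\ge1$, and every side is at most $2D/Q$. Thus $A\le D+4\sqrt d\,D/Q$. Since $\phi_u\le\langle u,\lambda z\rangle+(d+2)k\lambda$, Invariant 3.2 and Claim 2.1 give
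$$A\ge\Big(1-\frac d{4Q}\Big)D-\frac{4(d+2)D}Q.$$
So $|A-D|\le9dD/Q\le0.3\,\epsilon D$, which leaves room to round the final square root.

We store $p_t$ exactly and list the $N$ records from newest to oldest, encoded as follows.

1. Indices are given by consecutive gaps in a prefix-free code of logarithmic length. The gaps sum to less than $n$, so by concavity they take $O(N\log(2n/N))$ bits.
2. Each $z$ is given by $z-\lfloor p_t/\lambda\rfloor$, in $O(\log\frac1\epsilon)$ bits.
3. The exponents $\log(Q\lambda)$ are given by consecutive differences in signed unary. By Claim 3.1, each exponent is within $O(1)$ of $\log\max\{1,D(s,t)\}$. This quantity is monotone along the list and lies in $[0,b+O(1)]$. So all the differences together take $O(N+b)$ bits.

The total is $O(b+\psi(N))=O(b+\psi(\mu))$. Updates and queries can be carried out by repeated scans, using a second copy of the list and $O(b+\log(n/\epsilon))$ working bits.

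For the last assertion, $\mu=O(K\log R)$ settles the case $n\ge1/\epsilon$. If $n<1/\epsilon$, then $\psi(\mu)\le n\log\frac1\epsilon=O(K)$. ∎

## 4 Maintaining the Diameter with Fast Updates

A fast algorithm cannot examine all of $U$ for each point. We first build a filter that finds the directions in which a point makes significant progress. We then run it backward over batches of the stream to summarize the older part of the window, and forward to follow the newer part.

Let $\tau=\log\log\frac1\epsilon$ if $d=2$. For $d\ge3$, let $\tau=(\log\frac1\epsilon)^{c_d}$ for a sufficiently large constant $c_d$.

### 4.1 Finding the directions that matter

For $d\ge3$ we need to search a convex set of lattice points with an oracle that answers only at lattice points. The next lemma follows the known combination of cutting planes with Lenstra's method (see [3, 14]). We include a proof for this form of oracle. It uses two classical results:

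- In fixed dimension, one can find an integer point in a rational polyhedron, or decide that there is none, in polynomial time [12].
- A convex body in $\mathbb R^r$ without integer points admits a nonzero $g\in\mathbb Z^r$ for which $\langle g,\cdot\rangle$ varies over the body by at most a constant $\omega_r$. This is the flatness theorem (see [11]).

**Lemma 4.1.** *Fix $r$. Let $S$ be a set of integer points in a box with integer corners in $[-k,k]^r$. Suppose that an oracle, given an integer point $x$ of the box, either confirms that $x\in S$ or returns $a\in\mathbb Z^r$ with $\|a\|\le k^{O(1)}$ and $\langle a,y\rangle>\langle a,x\rangle$ for all $y\in S$. Then we can find a point of $S$, or decide that $S$ is empty, with $(\log k)^{O(1)}$ time and oracle calls.*

**Proof.** We allow the box to be any polytope $P\supseteq S$ given by $O(\log k)$ inequalities with integer coefficients of magnitude $k^{O(1)}$. We use induction on $r$, the case $r=0$ being trivial. The vertices of $P$ can be listed by brute force, and their coordinates have numerators and denominators of magnitude $k^{O(1)}$. So if $P$ is full-dimensional, its volume lies between $k^{-O(1)}$ and $k^{O(1)}$.

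While $P$ is full-dimensional, take a simplex $\Sigma$ of largest volume spanned by vertices of $P$, and let $c$ be its centroid. By maximality, all points of $P$ have barycentric coordinates in $[-1,1]$. Hence $P\subseteq c+(r+2)(\Sigma-c)$. Search for an integer point $x$ in $\Sigma'=c+\frac12(\Sigma-c)$.

If one is found, query it. We are done if $x\in S$ or $a=0$. Otherwise add the inequality $\langle a,y\rangle\ge\langle a,x\rangle+1$ to $P$. The barycentric coordinates of $x$ are at least $1/(2r+2)$, so $\Sigma$ contains the centrally symmetric body $x+(\Sigma-\Sigma)/(2r+2)$. The new inequality removes at least half of this body, and hence a constant fraction of the volume of $P$. This can happen only $O(\log k)$ times.

If $\Sigma'$ has no integer point, apply the flatness theorem to it. We can find $g$ by integer programming, since the constraints are $|\langle g,e\rangle|\le\omega_r$ for every edge vector $e$ of $\Sigma'$, and $g_i\ge1$ for some $i$. Cramer's rule gives $\|g\|\le k^{O(1)}$. The integer points of $P$ then lie on $O(1)$ hyperplanes $\langle g,y\rangle=\text{const}$.

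If $P$ is empty, so is $S$. If $P$ is nonempty but not full-dimensional, it lies on one of its defining hyperplanes. In every remaining case, then, we have $O(1)$ hyperplanes to search. For each, the extended Euclidean algorithm gives a unimodular change of variables, with entries of magnitude $k^{O(1)}$, that reduces the problem to dimension $r-1$. ∎

The set $U$ is the union of $2d$ *faces*, each obtained by fixing one coordinate to $k$ or $-k$. Identify a face with $X=\{-k,\ldots,k\}^{d-1}$, and write $u(x)$ for the direction corresponding to $x\in X$. A vector $z\in\{-Q,\ldots,Q\}^d$ defines an affine function $f(x)=\langle u(x),z\rangle$, with $|f|\le dkQ$ on $X$.

We keep a table $H$ on $X$, initially the constant $-dkQ-2k$. To *offer* $f$ is to replace $H$ by $\max\{H,f-\theta\}$, for some $\theta\in[0,k]$ of our choice. Thus $H$ is always a maximum of affine functions. We will choose $\theta$ so that the entries we rewrite gain a substantial amount on average.

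**Lemma 4.2.** *The table can be initialized and $m$ offers processed online, with every changed entry written explicitly, in $O((m+K)\tau)$ time and $O(K\log k)$ bits.*

**Proof.** The potential $\Phi=\sum_xH(x)$ never decreases. Its total increase is at most $|X|(2dkQ+2k)=O(kK)$.

*The case $d=2$.* We use only $\theta\in\{0,k\}$. The differences $\sigma(x)=H(x+1)-H(x)$ are then nondecreasing integers in $[-Q,Q]$. Keep the pairs $(\sigma(x),x)$, in lexicographic order, in a van Emde Boas tree [8]. Its universe has size $O(kQ)=O(K)$. It therefore takes $O(K\log k)$ bits, $O(K)$ time to initialize, and $O(\tau)$ time per insertion, deletion, or successor query.

The function $f-H$ is concave. It is maximized at the least $x$ for which $\sigma(x)$ is at least the slope of $f$, or at $x=k$ if there is no such $x$. One successor query finds this point. If the maximum is at most $k$, choose $\theta=k$, and nothing changes.

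Otherwise choose $\theta=0$. The entries with $f>H$ form an interval of, say, $w$ integers, which we find by walking outward from the maximizer. Updating the table and the tree takes $O(w\tau)$ time. By concavity, $f-H$ dominates the piecewise linear function that equals $k$ at the maximizer and falls to $0$ at the ends of the interval. So $\Phi$ increases by at least $k\max\{1,(w-1)/2\}\ge kw/3$. The values of $w$ therefore sum to $O(K)$.

*The case $d\ge3$.* With each entry $x$, store the affine function $A_x$ that last set it, initially the constant function. Then $A_x\le H$ on $X$, and $A_x(x)=H(x)$. Let $\Lambda=\lceil\log|X|\rceil+1$. For $0\le i\le\Lambda$, put
$$\theta_i=k(1-i/\Lambda),\qquad S_i=\{x\in X:f(x)-H(x)>\theta_i\}.$$
If $x\notin S_i$ and $y\in S_i$, then
$$f(y)-A_x(y)\ge f(y)-H(y)>\theta_i\ge f(x)-A_x(x).$$
The gradient of $f-A_x$ thus provides the oracle of Lemma 4.1, in constant time. To list $S_i$, halve boxes recursively and discard those that miss $S_i$. This uses the lemma $O(1+|S_i|\log k)$ times.

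If $S_0$ is empty, choose $\theta=k$. Otherwise list $S_0,S_1,\ldots$ up to the first $i\ge1$ with $|S_i|\le2|S_{i-1}|$. Such an $i\le\Lambda$ exists because $2^\Lambda>|X|$. Choose $\theta=\theta_i$ and rewrite the entries of $S_i$.

The sizes of the earlier sets grow geometrically, so this offer costs $|S_i|(\log k)^{O(1)}$ time. Each entry of $S_{i-1}$ gains more than $k/\Lambda$, so $\Phi$ increases by at least $k|S_i|/(2\Lambda)$. The values $|S_i|$ therefore sum to $O(K\Lambda)$ over all offers. The table and the polylogarithmic workspace fit in $O(K\log k)$ bits. ∎

We can now describe the *filter*. It reads integer vectors $v_1\ne0,v_2,\ldots,v_m$. The *scale* $\rho_i$ is the least power of two that is at least $\max_{j\le i}\|v_j\|$. A *phase* is a maximal run of indices with the same scale.

At the start of each phase, the filter initializes one table for each face. On reading $v_i$, it offers to each table the function $f_i$ defined by $z=\lfloor Qv_i/\rho_i\rfloor$. Whenever this increases $\lfloor H(x)/k\rfloor$, it *reports* the pair $(i,u(x))$.

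**Lemma 4.3.** *Each phase reports at least one and at most $O(K)$ pairs. A run with $\ell$ phases takes $O((m+K\ell)\tau)$ time. For every $i$ and every $u\in U$, some pair $(j,u)$ with $j\le i$ is reported in the phase of $i$ and satisfies*
$$\langle u,v_j\rangle\ge\langle u,v_i\rangle-2d\rho_i/k.$$

**Proof.** Each $\lfloor H(x)/k\rfloor$ increases $O(Q)$ times in a phase, which bounds the number of reports. The time bound follows from Lemma 4.2.

Let $u=u(x)$. After offer $i$ we have $H(x)\ge f_i(x)-k\ge-dkQ-k$, so $\lfloor H(x)/k\rfloor$ has increased during the phase. Let $j$ be the last offer that increased it. Since then $H(x)$ has gained less than $k$, so $f_j(x)>f_i(x)-2k$. Undoing the rounding gives
$$\langle u,v_i-v_j\rangle\le(2k+dk)\rho_i/Q\le2d\rho_i/k.\qquad∎$$

### 4.2 Summarizing an epoch

Divide time into *epochs* $[1,n],[n,2n-1],\ldots$, with consecutive epochs sharing an endpoint. Every window consists of a suffix of one epoch and a prefix of the next, as in the block method for running maxima [10]. The part of an epoch read so far always lies in one window, so its spread is at most $R$.

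Each epoch is divided in the same way into *batches* $[t_0,t_1]$, whose lengths are specified below. Storing a batch exactly would take too many bits, so we store approximations $\tilde e_s$ to its steps $e_s=p_{s+1}-p_s$. Zero steps are kept as they are. For a nonzero step, each coordinate is rounded toward zero to a multiple of the largest power of two not exceeding $\|e_s\|/(nQ)$. For $t_0\le s<t_1$, define
$$\tilde p_s=p_{t_1}-\sum_{r=s}^{t_1-1}\tilde e_r.$$
The sum has fewer than $n$ terms, so
$$\|\tilde p_s-p_s\|\le D(s,t_1)/Q.\tag{2}$$

The summary of an epoch is a list of *marks* $(s,u,J)$, ordered by $s$ and initially empty. Here $u\in U$, and $J=[z\lambda,(z+1)\lambda)$ is a dyadic interval. Its length is $|J|=\lambda$ and its *level* is $\log\lambda$. Call $J$ *near* a number $y$ if $|z-\lfloor y/\lambda\rfloor|\le Q$.

> **Algorithm Flush**, run at the end of a batch $[t_0,t_1]$
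>
> 1. For $s=t_1-1,\ldots,t_0$, skipping those $s$ with $e_s=0$, feed $\tilde p_s-p_{t_1}$ to a new filter. For each direction $u$ reported at $s$, create a mark $(s,u,J)$. Here $J$ contains $\langle u,\tilde p_s\rangle$ and has length $\rho/k$, where $\rho$ is the current scale.
> 2. In every mark of the epoch, replace $J$ by the smallest dyadic interval that contains $J$ and is near $\langle u,p_{t_1}\rangle$.
> 3. Among marks with the same $u$ and $J$, keep only the newest.
> 4. Let $\ell$ be one plus the difference between the largest and smallest levels seen in Steps 1 and 2, or $1$ if there are no marks. Give the next batch $\lceil K\rceil\ell$ steps.

The first batch of an epoch has $\lceil K\rceil$ steps. The last is cut short at the end of the epoch.

**Invariant 4.4.** *Consider a flush at time $t_1$. If the epoch so far contains two distinct points, let $\delta$ be its smallest nonzero distance.*

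*(a) Throughout the flush, every mark satisfies $\langle u,\tilde p_s\rangle\in J$ and*
$$\frac{\delta}{2\sqrt d\,k}\le|J|\le\frac{4d\,D(s,t_1)}k.$$

*(b) After the flush, for every $u\in U$ and every $s<t_1$ in the epoch with $e_s\ne0$, there is a mark $(s',u,J)$ with $s'\ge s$ and*
$$\sup J\ge\langle u,p_s\rangle-9d\,D(s,t_1)/k.$$

**Proof.** The first vector fed to the filter is the negative of a rounded nonzero step, so its maximum norm is at least $\delta/(2\sqrt d)$. By (2), the scale at index $s$ is at most $4D(s,t_1)$. This proves (a) for newly created marks. Advancing $t_1$ only weakens the inequalities for old marks.

Suppose that Step 2 enlarges an interval to length $\lambda$. The half containing the old interval is not near $\langle u,p_{t_1}\rangle$. Using (2),
$$Q\lambda/2<|\langle u,\tilde p_s-p_{t_1}\rangle|\le2dk\,D(s,t_1).$$
This gives the upper bound in (a).

For (b), consider the flush at which $s$ is fed to the filter. By Lemma 4.3 and (2), Step 1 creates a mark with $s'\ge s$ and
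$$\sup J\ge\langle u,\tilde p_{s'}\rangle\ge\langle u,\tilde p_s\rangle-\frac{8d\,D(s,t_1)}k\ge\langle u,p_s\rangle-\frac{9d\,D(s,t_1)}k.$$
From then on, Step 2 never decreases $\sup J$. Step 3 deletes a mark only in favor of one at least as new with the same $u$ and $J$. ∎

By (a), $\ell=O(\log R)$. After Step 3, each level has at most $|U|(2Q+1)=O(K)$ marks. The summary therefore has $O(K\log R)$ marks.

### 4.3 Reporting the diameter

Let $T$ be the first time of the current epoch, and let $T<t\le T+n-1$. The window at time $t$ contains $p_T$. We keep the final marks of the previous epoch, if there is one, while building those of the current epoch.

We also feed the vectors $p_i-p_T$, for $i>T$, to a *forward filter* as they arrive, beginning with the first nonzero one. When it reports $u$ at time $i$ with scale $\rho$, we form the dyadic interval of length $\rho/k$ that contains $\langle u,p_i\rangle$. Let $G(u)$ be the largest of the following numbers:

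- $\langle u,p_T\rangle$;
- $\inf J$, over the marks $(s,u,J)$ of the previous epoch with $s\ge t-n+1$;
- the left endpoints of the intervals formed for $u$ by the forward filter.

> **Algorithm Fast-Diameter**
>
> **Update**, on the arrival of $p_t$ with $t>1$:
> 1. Pass $p_t-p_T$ to the forward filter, remove expired marks of the previous epoch, and update $G$.
> 2. Set $A=\max_{u\in U}(G(u)+G(-u))/|u|$.
> 3. Add the new step to the batch. If the batch is complete, run Flush.
> 4. If the epoch is complete, keep its marks, set $T=t$, and restart the forward filter and $G$.
>
> **Query:** Report $A$, which is initially $0$.

**Lemma 4.5.** *Let $D$ be the diameter of the window, and let $h(u)$ be the maximum of $\langle u,\cdot\rangle$ over the window. Then $|G(u)-h(u)|\le13dD/k$ for all $u\in U$.*

**Proof.** By (2) and Invariant 4.4(a), a mark contributes at most $h(u)+dD/k$ to $G(u)$. The other contributions are at most $h(u)$.

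For the lower bound, take $p_s$ in the window. There is nothing to prove if $p_s=p_T$, so assume otherwise.

If $s<T$, advance $s$ to the end of its run of equal points. Then $s<T$ still holds, and $e_s\ne0$. Invariant 4.4 gives an unexpired mark with
$$\inf J=\sup J-|J|\ge\langle u,p_s\rangle-13dD/k.$$

If $s>T$, then $p_s-p_T$ was fed to the forward filter at a scale $\rho\le2D$. Lemma 4.3 gives
$$G(u)\ge\langle u,p_s\rangle-(2d+1)\rho/k\ge\langle u,p_s\rangle-5dD/k.\qquad∎$$

**Theorem 4.6.** *Fix $d\ge2$, and suppose that $n\ge K\log R\log\frac1\epsilon$. For $b$-bit coordinates and spread at most $R$, a deterministic word-RAM algorithm $\epsilon$-approximates the diameter in a sliding window of size $n$ using $O(b+K\log R\log n)$ bits. Queries take $O(1)$ time. Any $n$ consecutive updates take $O(n\log\log\frac1\epsilon)$ time in total if $d=2$, and $n(\log\frac1\epsilon)^{O(1)}$ time if $d\ge3$.*

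**Proof.** *Accuracy.* Precompute the numbers $1/|u|$ with relative error at most $1/Q$. By Claim 2.1 and Lemma 4.5,
$$|A-D|\le(26d+d/4+2)D/Q\le\epsilon D.$$

*Space.* By hypothesis, $Q$ and $\log R$ are $O(n)$. We store $O(1)$ full words, including $p_t$, $p_T$, and the point of the last flush. The vectors $\tilde p_s$ are generated one at a time.

A rounded step consists of $d$ integers of magnitude at most $2nQ$ and an exponent. The exponent is stored relative to that of the first nonzero step of the batch, from which it differs by $O(\log R)$.

A mark stores its index within the epoch, its direction, and its level relative to the first level created in the epoch. Its interval is given by an offset from the interval of the same level containing $\langle u,p_{t_1}\rangle$. This offset is at most $dQ+1$ for a new mark, and at most $Q$ after Step 2 of Flush. The best forward interval for each $u$ is stored in the same way, relative to $p_T$ and the first forward level.

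Each of these objects takes $O(\log n)$ bits and can be decoded in constant time. There are $O(K\log R)$ of them, even during a flush. The filters take a further $O(K\log k)$ bits.

*Time for flushes.* Each phase of the filter creates marks at its own level, so a flush has at most $\ell$ phases. It handles $O(K\ell)$ marks, counting both old and new ones.

Step 2 takes constant time per mark. Indeed, let $z_0=\lfloor\langle u,p_{t_1}\rangle/\lambda\rfloor$. After $i$ doublings, the offset is within $1$ of $(z-z_0)/2^i$. The leading bit of $|z-z_0|$ therefore determines the required $i$ up to an additive constant. Step 3 scans the list from newest to oldest, using a table of $O(K\ell)$ bits indexed by direction, level, and offset.

A flush of $m$ steps thus costs $O((m+K\ell)\tau)$. Except for the last two flushes of an epoch, the term $K\ell$ is at most the length of the next batch. The total per epoch is $O((n+K\log R)\tau)$.

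*Time for answers.* The forward filter has $O(\log R)$ phases per epoch. It takes $O((n+K\log R)\tau)$ time and makes $O(K\log R)$ reports.

At the end of an epoch, scan its marks from newest to oldest. Store with each mark a pointer to the newer mark of the same direction with the largest left endpoint, if there is one. Each later expiration then updates $G$ in constant time.

Keep a tournament tree on $U$ for the maximum defining $A$. Its nodes store only directions, and keys are decoded when needed. The tree is rebuilt once per epoch. Within the epoch, $G$ changes $O(K\log R)$ times, at a cost of $O(\log k)$ each. By hypothesis, this totals $O(n)$.

Each epoch therefore costs $O(n\tau)$, and $n$ consecutive updates meet $O(1)$ epochs. ∎

## 5 Lower Bounds

We reduce from *augmented indexing* [13]. Alice holds $x\in\{0,1\}^I$. Bob holds an index $i$ and the bits $x_1,\ldots,x_{i-1}$, and must find $x_i$ from one message sent by Alice.

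Success probability $2/3$ requires a message of $\Omega(I)$ bits, even with shared randomness. To see this, take $x$ uniform. By Fano's inequality, the message carries $\Omega(1)$ bits of information about each $x_i$, given the earlier bits and the shared randomness. These amounts add by the chain rule.

In this section an algorithm may be randomized and may know $R$. It need only be correct with probability $2/3$ at each fixed time of each admissible stream. In our reductions, Alice's message is the state of the algorithm.

**Claim 5.1.** *If $b\ge3$, every algorithm needs $\Omega(b+\log n)$ bits.*

**Proof.** We use points on one coordinate axis, with at most two distinct points in the stream.

Let $I=\lfloor b/3\rfloor$. Alice feeds $n$ copies of $\sum_{j\le I}x_j8^{I-j}$, and Bob feeds $\sum_{j<i}x_j8^{I-j}$. The diameter is at least $8^{I-i}$ if $x_i=1$, and less than $8^{I-i}/7$ otherwise. This gives $\Omega(b)$.

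Next let $I=\lfloor\log(n-1)\rfloor$, and read $x$ as an integer $\zeta$, most significant bit first. Alice feeds $n$ points, all equal to $0$ except for a $1$ in position $\zeta+2$. Bob forms the integer $\zeta_0$ with bits $x_1\cdots x_{i-1}10\cdots0$. He feeds zeros until the window starts at position $\zeta_0+2$. The diameter is then nonzero exactly when $\zeta\ge\zeta_0$, that is, when $x_i=1$. This gives $\Omega(\log n)$. ∎

Feigenbaum, Kannan, and Zhang [9] used antipodal points on a circle for their exact lower bound, and shrinking sequences on a line for their approximate one. We combine the two ideas by placing points on shrinking spherical layers. Successive layers are staggered to keep the spread small. Each point carries information in both its radius and its arrival time.

**Lemma 5.2.** *Let $a,L$ be positive integers, and put $q=a^d$, $\gamma=1/(10d^2q^2)$, and $N=Lq^{d+1}$. Suppose that*
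$$4N\le n-1,\qquad 40\epsilon\le\gamma,\qquad 6d\,a^{d+1}e^L\le R,\tag{3}$$
*and that $b\ge\log(R/\epsilon)$. Then every algorithm needs $\Omega(\psi(N))$ bits.*

**Proof.** *The sites.* For $y\in\{0,\ldots,aq-1\}^{d-1}$, let $w_y$ be the unit vector in the direction of $(1,y/(aq))$. These vectors have positive pairwise inner products. The angle $\alpha$ between $w_y$ and $w_{y'}$ satisfies
$$\sin\alpha\ge\frac{\|y-y'\|}{d\,aq}.\tag{4}$$
Indeed, the two unnormalized vectors have length at most $\sqrt d$, and one of their $2\times2$ minors has absolute value $\|y-y'\|/(aq)$.

Split the indices $y$ into their $a^{d-1}$ residue classes modulo $a$, and number the classes from $0$. We use $m=Lq^2$ *layers*. Layer $j$, for $0\le j<m$, has radius
$$r_j=r_0(1+q^{-2})^j,\qquad r_0=\sqrt d/\epsilon.$$
Its *sites* are the pairs $(j,y)$ with $y$ in class $j\bmod a^{d-1}$. Each layer has $q^{d-1}$ sites, so there are $N$ in all.

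*Alice's stream.* Put $B=\lfloor(n-1)/m\rfloor\ge4q^{d-1}$ and
$$\beta=\lfloor\log(B/2)\rfloor,\qquad\beta'=\Big\lfloor\log\frac\gamma{20\epsilon}\Big\rfloor.$$
Both $\beta$ and $\beta'$ are at least $1$. Alice's string has $N(\beta+\beta')$ bits. It lists, site by site, a $\beta$-bit integer $\zeta$ and a $\beta'$-bit integer $\xi$, most significant bits first.

Her stream has $n$ positions. Within positions $2,\ldots,n$, each layer receives a block of $B$ consecutive positions, with outer layers first. She processes the sites in the order of her string. For site $(j,y)$, she places the point
$$(1+20\epsilon\xi)\,r_jw_y$$
in the free position of rank $\zeta$ in its layer's block, counting from $0$. At least $B/2$ positions of the block are always free, so this is possible. The point has norm in $[r_j,(1+\gamma)r_j]$. All unused positions hold the origin.

*Bob's stream.* Suppose that Bob's bit belongs to site $(j,y)$, and write $r=r_j$. He chooses a position $\pi$ in the block of layer $j$. He feeds $\pi-2$ copies of the origin, followed by the *probe* $-rw_y$. The window now starts at $\pi$ and contains no layer beyond $j$.

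If the point of site $(j,y)$ is in the window, its distance from the probe is $(2+20\epsilon\xi)r$. Every other distance in the window is at most $(2-\gamma)r$:

- Another point of layer $j$ has norm $r'\in[r,(1+\gamma)r]$. By (4), its angle $\alpha$ with $w_y$ satisfies $\sin^2\alpha\ge1/(dq)^2=10\gamma$. Since $2(1-\cos\alpha)\ge\sin^2\alpha$, its squared distance from the probe is
$$(r+r')^2-2rr'(1-\cos\alpha)\le r^2\big((2+\gamma)^2-10\gamma\big)\le(2-\gamma)^2r^2.$$
- The origin and the points of inner layers have norm at most $(1+\gamma)r/(1+q^{-2})\le(1-\gamma)r$. They are within $(2-\gamma)r$ of the probe.
- Two points other than the probe have a nonnegative inner product. Their distance is at most $\sqrt2(1+\gamma)r\le(2-\gamma)r$.

*Admissibility.* By (4), site points in different directions are at least $r_0/(daq)$ apart. Site points in the same direction are at least $a^{d-1}$ layers apart, so their distance is at least $r_0(a^{d-1}q^{-2}-\gamma)\ge r_0/(2aq)$. The origin and the probe are at least $r_0$ from each other and from every site point.

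Round all points to nearest integer points. Distances change by at most $\sqrt d=\epsilon r_0\le r_0/(2daq)$. All nonzero distances now lie between $r_0/(2daq)$ and $3r_0e^L$, so the spread is at most $R$ by (3). All coordinates have magnitude at most $2r_0e^L$. Again by (3), a fixed integer translation places them in $[0,R/\epsilon)$, so they fit in $b$ bits.

*Decoding.* A correct answer differs from the diameter of the unrounded window by at most $\epsilon r+3\epsilon r=4\epsilon r$. Since $\gamma\ge40\epsilon$, the answer reveals whether the point of site $(j,y)$ is present. If it is, the answer also determines $\xi$.

To recover a bit of $\xi$, Bob takes $\pi$ to be the first position of the block. To recover a bit of $\zeta$, he forms $\zeta_0$ from the known leading bits of $\zeta$, followed by a one and then zeros. He knows the positions of all earlier sites. He can therefore take $\pi$ to be the position of rank $\zeta_0$ among those that were free when this site was placed. The point is present exactly when $\zeta\ge\zeta_0$, that is, when the required bit is $1$.

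The algorithm thus needs $\Omega(N(\beta+\beta'))$ bits. Since $B\ge nq/(4N)$,
$$2\beta+\beta'\ge2\log\frac{nq}N+\log\frac1{\epsilon q^2}-O(1)\ge\log\frac n{\epsilon N}-O(1).$$
Together with $\beta\ge1$, this gives $N(\beta+\beta')=\Omega(\psi(N))$. ∎

**Theorem 5.3.** *For every fixed $d\ge2$ there is an $\epsilon_d>0$ with the following property. Let $\epsilon\le\epsilon_d$, $n,R\ge2$, and $b\ge\log(R/\epsilon)$. Every randomized algorithm that $\epsilon$-approximates the diameter in a sliding window of size $n$, for $b$-bit coordinates and spread at most $R$, with probability at least $2/3$ at each fixed time, needs*
$$\Omega\Big(b+\mu\log\frac n{\epsilon\mu}\Big)$$
*bits.*

**Proof.** Let $\nu=\min\{n,K,R^d\}$, and let $\kappa>0$ be a sufficiently small constant depending on $d$. Choose $\epsilon_d$ so that $\kappa K\ge1$ whenever $\epsilon\le\epsilon_d$. Note that $\mu=O(R^d)$.

If $\kappa\nu<1$, then $n$ or $R$ is bounded, so $\mu=O(1)$. Since $b\ge\log\frac1\epsilon$, Claim 5.1 gives the result.

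Otherwise, let $a$ be the largest integer with $a^{d(d+1)}\le\kappa\nu$. Then $q^{d+1}=\Theta(\nu)$, and
$$q^{d+1}\le\kappa n,\qquad q^2\le\kappa^{2/(d+1)}/\epsilon,\qquad a^{d+1}\le\kappa^{1/d}R.$$
For small $\kappa$, condition (3) therefore holds with $L=1$. Take the largest $L$ for which it holds.

If $L+1$ violates the first inequality of (3), then $N=\Omega(n)=\Omega(\mu)$. If it violates the third, then $L=\Omega(\log(1+R^d/\nu))$, so
$$N=\Omega\big(\nu\log(1+R^d/\nu)\big).$$
This is $\Omega(\mu)$ in each of the cases $\nu=n$, $\nu=K$, and $\nu=R^d$. Lemma 5.2 now gives $\Omega(\psi(\mu))$, and Claim 5.1 supplies the term $b$. ∎

**Corollary 5.4.** *Under the hypotheses of Theorem 5.3, the deterministic and randomized space complexities are both $\Theta(b+\mu\log\frac n{\epsilon\mu})$. If also $R\ge1/\epsilon$ and $n\ge K\log^2R$, they are $\Theta(b+K\log R\log n)$, and the algorithm of Theorem 4.6 uses optimal space.*

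**Proof.** The first statement combines Theorems 3.4 and 5.3. For $R\ge1/\epsilon$ we have $R^d/K\ge R^{(d-1)/2}$, so $\mu=\Theta(\min\{n,K\log R\})$. If $n\ge K\log^2R$, then $\mu=\Theta(K\log R)$ and $n/\mu=\Omega(\log R)$. Hence
$$\log n=\log\frac n\mu+\log\mu=O\Big(\log\frac n\mu+\log\frac1\epsilon\Big),$$
and $\psi(\mu)=\Theta(K\log R\log n)$. Theorem 4.6 applies because $\log R\ge\log\frac1\epsilon$. ∎

## 6 Future Work

The main remaining questions concern time. Our update bounds are amortized, and we do not know whether they can be made worst-case within optimal space. We also do not know whether constant amortized time is possible in optimal space, even in the plane. Finally, for $d\ge3$ our filter relies on integer programming, whose cost grows quickly with the dimension. A direct geometric way to find the entries changed by an offer would make the algorithm more practical.

## References

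[1] P. K. Agarwal, J. Matoušek, and S. Suri. Farthest neighbors, maximum spanning trees and related problems in higher dimensions. *Computational Geometry: Theory and Applications*, 1(4):189–201, 1992.

[2] P. K. Agarwal and H. Yu. A space-optimal data-stream algorithm for coresets in the plane. In *ACM Symposium on Computational Geometry*, 2007.

[3] A. Basu. Complexity of optimizing over the integers. arXiv:2110.06172, 2021.

[4] L. Blank, S. Cabello, M. Hajiaghayi, R. Krauthgamer, S. Mahabadi, A. Nusser, J. M. Phillips, and J. Sauer. The expiration streaming model: Diameter, $k$-center, counting, sampling, and friends. arXiv:2509.07587, 2025.

[5] T. M. Chan and B. S. Sadjad. Geometric optimization problems over sliding windows. *International Journal of Computational Geometry and Applications*, 16(2–3), 2006.

[6] V. Cohen-Addad, C. Schwiegelshohn, and C. Sohler. Diameter and $k$-center in sliding windows. In *International Colloquium on Automata, Languages, and Programming*, pages 19:1–19:12, 2016.

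[7] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. In *ACM-SIAM Symposium on Discrete Algorithms*, pages 635–644, 2002.

[8] P. van Emde Boas. Preserving order in a forest in less than logarithmic time and linear space. *Information Processing Letters*, 6(3):80–82, 1977.

[9] J. Feigenbaum, S. Kannan, and J. Zhang. Computing diameter in the streaming and sliding-window models. *Algorithmica*, 41(1):25–41, 2004. Bounds are quoted from the manuscript of December 23, 2002.

[10] J. Gil and M. Werman. Computing 2-D min, median, and max filters. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15(5):504–507, 1993.

[11] R. Kannan and L. Lovász. Covering minima and lattice-point-free convex bodies. *Annals of Mathematics*, 128(3):577–602, 1988.

[12] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8(4):538–548, 1983.

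[13] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1):37–49, 1998.

[14] T. Oertel, C. Wagner, and R. Weismantel. Convex integer minimization in fixed dimension. arXiv:1203.4175, 2012.
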